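\documentclass[11pt,oneside,reqno]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[breaklinks=true]{hyperref}

\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\phi}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ed}{\stackrel{d}{=}}

\begin{document}

\title{\bf\large ARCHIMEDES, LUKACS, AND BOLTZMANN}
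\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$, $n\geq2$, be independent positive random variables, not all constant, with sum $S$, and let $S'$ be an independent copy of $S$. We show that if $X_iS'/S$ has the distribution of $X_i$ for each $i$, then the $X_i$ are gamma variables with a common scale. No moments or densities are assumed. This strengthens Lukacs' theorem and answers a form of a question of Pitman and Ross. If the $X_i$ and their logarithms have finite means, then iterating the underlying transformation of distributions leads to a gamma limit. Given moments of some negative order and of some order above one, the convergence is geometric, and the distance to the limit in a weighted Wasserstein metric is comparable to the distance moved in one step. The constants depend on the moments and on a measure of non-degeneracy.
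\end{abstract}

\section{Characterizing the gamma distribution}

A standard Gaussian vector in three dimensions can be taken apart into a length and a direction. The two pieces are independent, and by Archimedes' theorem on the sphere and the cylinder, each coordinate of the direction is uniform on $(-1,1)$. After squaring, the coordinates of the vector become gamma variables and those of the direction become their proportions of the total. In 1955 Lukacs discovered that only gamma variables come apart in this way.

\begin{proposition}[\cite{luk55}]\label{proplukacs}
Let $X$ and $Y$ be independent, positive and non-constant. Then $X/(X+Y)$ and $X+Y$ are independent if and only if $X$ and $Y$ have gamma distributions with the same scale.
\end{proposition}

Our aim is to replace independence in Proposition \ref{proplukacs} by a one dimensional fixed point equation of the kind used in Stein's method. This leads to Theorems \ref{thmchar}--\ref{thmrate} below. We estimate tails in Section \ref{sectail} and prove the first two theorems by an entropy argument in Section \ref{secent}. Section \ref{seclin} prepares the proof of the third, which is completed in Section \ref{secf} along with a discussion of related work.

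Pitman and Ross \cite{pr12} were led by Archimedes' theorem to the equation
\begin{equation}\label{pr}
Y_1\ed V(Y_1+\cdots+Y_n),
\end{equation}
where the $Y_i$ are independent and identically distributed (i.i.d.), $V$ is independent of them, and $\ed$ means equality in distribution. They conjectured that when $V$ is beta with parameters $a$ and $(n-1)a$, the solutions are the gamma variables of shape $a$. Noting the resemblance to Lukacs' theorem, they also asked whether \eqref{pr} forces $V$ to be beta.

For positive $Y_i$, the theory of Durrett and Liggett \cite{dl83} gives a solution of \eqref{pr}, unique up to scale, for \emph{every} $V$ in $(0,1)$ with mean $1/n$. So the conjecture holds for positive variables, and the question, read literally, has a negative answer. But in Lukacs' theorem $V$ is not arbitrary: it is the proportion $Y_1/(Y_1+\cdots+Y_n)$. If we require $V$ in \eqref{pr} to have the distribution of this proportion, we get an equation that mentions no particular distribution and has no parameter. For $n=2$ it reads
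\begin{equation}\label{four}
Y_1\ed \frac{Y_3}{Y_3+Y_4}\,(Y_1+Y_2),\qquad Y_1,\ldots,Y_4 \text{ i.i.d.}
\end{equation}
We show that in this form the answer is yes. As in Proposition \ref{proplukacs}, the summands need not have the same distribution.

\begin{definition}
Fix $n\geq2$. Given an $n$-tuple $\mu=(\mu_1,\ldots,\mu_n)$ of distributions on $(0,\infty)$, let $X_1,\ldots,X_n$ be independent with these distributions, and put
\[
S=X_1+\cdots+X_n,\qquad R_i=S-X_i,\qquad D_i=X_i/S.
\]
A prime on a random variable refers to an independent copy of $(X_1,\ldots,X_n)$. We define $T\mu$ to be the $n$-tuple of marginal distributions of
\[
X_i^*=D_iS',\qquad i=1,\ldots,n.
\]
We call $\mu$ \emph{degenerate} if every $X_i$ is constant, and \emph{gamma} if the $X_i$ have densities proportional to $x^{a_i-1}e^{-x/\theta}$ for some shapes $a_i>0$ and a common scale $\theta>0$.
\end{definition}

\begin{theorem}\label{thmchar}
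Let $\mu$ be non-degenerate. The following are equivalent:
\begin{enumerate}
\item $\mu$ is gamma.
\item $(D_1,\ldots,D_n)$ is independent of $S$.
\item $X_i\ed D_iS'$ for each $i$; that is, $T\mu=\mu$.
\end{enumerate}
In particular, if the $Y_i$ in \eqref{pr} are positive and non-constant and $V\ed Y_1/(Y_1+\cdots+Y_n)$, then $Y_1$ is gamma and $V$ is beta.
\end{theorem}

The new implication is from Item 3 to Item 1. Independence of $D_i$ and $S$ says that $\IE D_i^{\mathrm{i}u}S^{\mathrm{i}v}$ factors for all real $u$ and $v$, whereas Item 3 asks for this only on the line $u=v$. Returning to Gaussian vectors, we obtain a characterization that refers neither to rotations nor to Archimedes' uniform variable.

\begin{corollary}\label{corgauss}
Let $\mathbf{W}=(W_1,\ldots,W_n)$, $n\geq2$, have independent coordinates, each with a density that is continuous and positive at zero. Then the $W_i$ are i.i.d.\ centered Gaussian if and only if $W_i\ed W_i\|\mathbf{W}'\|/\|\mathbf{W}\|$ for each $i$.
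\end{corollary}

The reason behind Theorem \ref{thmchar} is that $T$ behaves like Boltzmann's collision mechanism: it increases entropy and has conserved quantities. These are
\[
m(\mu)=\IE S\qquad\text{and}\qquad \ell_i(\mu)=\IE\log X_i,\quad i=1,\ldots,n.
\]
When they are all finite, the relations $\sum_iD_i=1$ and $\log X_i^*=\log X_i-\log S+\log S'$ show that $T$ preserves them. By Jensen's inequality $\sum_ie^{\ell_i}\leq m$, with equality exactly when $\mu$ is degenerate. They play the part of the mean and variance in the following limit theorem, which applies to discrete and singular distributions as well as to densities.

\begin{theorem}\label{thmconv}
Let $\mu$ be non-degenerate, with $m(\mu)$ and all $\ell_i(\mu)$ finite. Then $T^t\mu$ converges weakly as $t\to\infty$ to the gamma $n$-tuple $\gamma_\mu$ whose parameters are the unique solution of
\[
\theta(a_1+\cdots+a_n)=m(\mu),\qquad \frac{\Gamma'(a_i)}{\Gamma(a_i)}+\log\theta=\ell_i(\mu),\quad i=1,\ldots,n.
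\]
\end{theorem}

Thus repeating the operation on the right side of \eqref{four} carries such a distribution to its maximum likelihood gamma fit.

In Stein's method one wants more from a characterization: a distribution that is nearly fixed should be near a fixed point, with a linear bound. To state such a result, define for $\eps>0$
\[
d_\eps(\mu,\nu)=\sum_{i=1}^n\int_0^\infty\bigl|\mu_i(0,x]-\nu_i(0,x]\bigr|\,(x^{\eps}+x^{-1-\eps})\,dx.
\]
This dominates the Wasserstein distance between $\mu_i$ and $\nu_i$, on both the ordinary and the logarithmic scale.

\begin{theorem}\label{thmrate}
Fix $\beta>0$ and $M\geq1$. For every sufficiently small $\eps>0$, depending on $n,\beta,M$, there are $C<\infty$ and $r<1$ with the following property. If
\begin{equation}\label{class}
\max_i\IE\bigl(X_i^{1+\beta}+X_i^{-\beta}\bigr)\leq M\qquad\text{and}\qquad m(\mu)-\sum_ie^{\ell_i(\mu)}\geq 1/M,
\end{equation}
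then $d_\eps(T^t\mu,\gamma_\mu)\leq Cr^t\,d_\eps(\mu,\gamma_\mu)$ for all $t\geq0$, and
\begin{equation}\label{stab}
C^{-1}d_\eps(\mu,T\mu)\leq d_\eps(\mu,\gamma_\mu)\leq C\,d_\eps(\mu,T\mu).
\end{equation}
\end{theorem}

\begin{remark}
The upper bound in \eqref{stab} is an analog of the Wasserstein bounds for the zero-bias transformation \cite{gol07} and the equilibrium transformation \cite{pero11}. One difference is that the single transformation $T$ serves all shapes and scales. Another is that our constants come from compactness and are not explicit.
\end{remark}

\section{Tail estimates}\label{sectail}

Tightness and weak convergence always refer to the space $(0,\infty)$. Note that $T$ is weakly continuous. In this section we show that no part of the conserved quantities escapes along an orbit $(T^t\mu)_{t\geq0}$, and that they are finite at every fixed point. We begin with the upper tail.

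\begin{lemma}\label{lemupper}
If the orbit of $\mu$ is tight, then $m(\mu)<\infty$ and $S$ is uniformly integrable along the orbit.
\end{lemma}

\begin{proof}
Let $S_t$ and $A_{t,i}$ have the distributions of $S$ and $D_i$ under $T^t\mu$. Then
\begin{equation}\label{smooth}
S_{t+1}\ed\sum_{i=1}^nA_{t,i}S_{t,i},
\end{equation}
where the $S_{t,i}$ are copies of $S_t$ and all $2n$ variables on the right are independent. We have $\sum_i\IE A_{t,i}=1$, and tightness gives $\rho:=\sup_t\sum_i\IE A_{t,i}^2<1$.

With the distributions of the $A_{t,i}$ regarded as given, the recursion is linear. Splitting $S_0$ into $S_0\wedge K$ and $(S_0-K)_+$, we can therefore write $S_t=U_t+V_t$, with non-negative summands of means $m_K:=\IE(S_0\wedge K)$ and $\IE(S_0-K)_+$. Moreover $\IE U_{t+1}^2\leq\rho\,\IE U_t^2+m_K^2$, so that
\[
\IE U_t^2\leq\rho^tK^2+m_K^2/(1-\rho).
\]
The Paley--Zygmund inequality gives $\liminf_t\IP(S_t\geq m_K/2)\geq(1-\rho)/4$. By tightness $m_K$ is bounded in $K$, so $m(\mu)<\infty$. Finally $U_t$ is bounded in $L^2$ for each $K$, and $\IE V_t$ is uniformly small for large $K$.
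\end{proof}

For $M\geq1$, let
\[
\cC_M=\{\mu:\ m(\mu)\leq M\text{ and }\ell_i(\mu)\geq-M\text{ for all }i\}.
\]
This set is mapped into itself by $T$. On it, $\IE\log^+X_i\leq M$ and $\IE\log^-X_i\leq2M$, so it is tight, and it is compact by Fatou's lemma. Also $\IE(\log S)^2$ is bounded on $\cC_M$, because $(\log^-S)^2\leq\log^-X_1\log^-X_2$.

The lower tail is controlled by a drift. When $X_i$ is very small, one step multiplies it by about $S'/R_i$, and the logarithm of this factor has positive mean.

\begin{lemma}\label{lemlower}
For each $M\geq1$ there are $N\geq e$ and $\eps_1\in(0,1/2]$ such that:
\begin{enumerate}
\item For $0<\eps\leq\eps_1$, the set $\{\mu\in\cC_M:\max_i\IE X_i^{-\eps}\leq N\}$ is mapped into itself by $T$.
\item For every $\mu\in\cC_M$, the $\log X_i$ are uniformly integrable along the orbit of $\mu$, and there is $\eps\in(0,\eps_1]$ such that all limit points of the orbit satisfy $\max_i\IE X_i^{-\eps}\leq N$.
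\end{enumerate}
\end{lemma}

\begin{proof}
Constants in this proof depend only on $n$ and $M$. The functions $\mu\mapsto\IE\log S-\IE\log(\kappa+R_i)$ are continuous on $\cC_M$ and increase to a positive limit as $\kappa\downarrow0$. By compactness there are $\kappa,\delta\in(0,1)$ such that
\begin{equation}\label{drift}
\IE\log(\kappa+R_i)\leq\IE\log S-\delta\qquad\text{on }\cC_M,\text{ for all }i.
\end{equation}
Choose also $c\geq1$ with $\IE(\log S-c)_+\leq\delta/4$ on $\cC_M$.

Suppose each $X_i$ carries a label, good or bad, in such a way that the labeled variables are independent and bad variables are smaller than $\kappa$. Call $X_i^*$ bad if $X_i^*<\kappa$ and, in addition, either $X_i$ is bad or all of $X_1',\ldots,X_n'$ are bad. Taking the labeled $X_i^*$ independently for each $i$, we can repeat this rule along the orbit. Put
\[
p_i=\IP(X_i\text{ bad}),\quad g_i=\IE[c-\log X_i;\,X_i\text{ bad}],\quad q_i=\IE[X_i^{-\eps};\,X_i\text{ good}],
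\]
and $q=\max_iq_i$. Stars denote the same quantities after one step. Note that $p_i\leq g_i$.

We first estimate the bad part. If $X_i$ is bad, then $S\leq\kappa+R_i$. As $X_i^*\leq S'$, this gives
\[
(c-\log X_i^*)_+\leq c-\log X_i+\log(\kappa+R_i)-\log S'+(\log S'-c)_+ .
\]
By \eqref{drift} and independence, this case contributes at most $g_i-3\delta p_i/4$ to $g_i^*$. Now fix $j\neq i$. If $X_i'$ and $X_j'$ are both bad, we use $c-\log X_i^*\leq-\log D_i+c-\log X_j'$ to get a contribution of at most $p_i(2Mp_j+g_j)$. Hence
\begin{equation}\label{bad}
g_i^*\leq g_i-p_i(3\delta/4-3Mg_j),\qquad p_i^*\leq p_i(1+p_j).
\end{equation}

For the good part, let $\eps\leq1/2$. The labeling rule gives
\[
q_i^*\leq\IE[D_i^{-\eps};\,X_i\text{ good}]\;\IE[S^{-\eps};\text{ some }X_j\text{ is good}]+2p_i/\kappa.
\]
We have $1/D_i\leq(\kappa+R_i)/(X_i\wedge\kappa)$ and $(x\wedge\kappa)^{-\eps}\leq x^{-\eps}+\eps\kappa^{-1}\log^+(x/\kappa)$. So the first expectation is at most
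\[
(q+C\eps)\bigl(1+\eps\,\IE\log(\kappa+R_i)+C\eps^2\bigr).
\]
For the second, let $L\geq1$. The polynomial $1+y+e^Ly^2$ is positive, and is at least $e^y$ for $y\leq L$. Splitting according to whether $S\geq e^{-L/\eps}$, we bound the second expectation by
\[
1-\eps\,\IE\log S+Ce^L\eps^2+\sum_jq_j\,\IP(R_j<e^{-L/\eps}).
\]
Each of these probabilities is at most $2M\eps/L$. With \eqref{drift} we arrive at
\[
q^*\leq(q+C\eps)\exp\bigl(-\delta\eps+Cq\eps/L+Ce^L\eps^2\bigr)+C\max_ip_i
\]
for some $C\geq1$. Take $N=4C(1+4M)/\delta$, then $L=4CN/\delta$, and then $\eps_1\leq1/2$ with $Ce^L\eps_1\leq\delta/4$. For $\eps\leq\eps_1$ and $q\leq N$, the exponential is at most $e^{-\delta\eps/2}\leq1-\delta\eps/4$. Therefore
\begin{equation}\label{good}
q\leq N\ \text{ and }\ \max_ip_i\leq4M\eps\qquad\text{imply}\qquad q^*\leq N.
\end{equation}
Item 1 follows by calling every variable good.

For Item 2, start by calling $X_i$ bad when $X_i<e^{-1/\eps}$. Initially $q\leq e$ and $p_i\leq2M\eps$, and the initial value $g(\eps)$ of $\max_ig_i$ tends to zero with $\eps$. Let $\eps\leq\eps_1$ be so small that $e^{-1/\eps}\leq\kappa$ and $3Mg(\eps)\leq\delta/4$. By \eqref{bad} and induction, $g_i(t+1)\leq g_i(t)-\delta p_i(t)/2$ at all times $t$. Consequently
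\[
g_i(t)\leq g(\eps),\qquad\sum_tp_i(t)\leq2g(\eps)/\delta\leq1/6,\qquad p_i(t)\leq2M\eps\,e^{1/6}\leq4M\eps.
\]
Now \eqref{good} gives $q(t)\leq N$ for all $t$. So along the whole orbit,
\[
\IE[\log^-X_i;\,\log^-X_i>K]\leq g(\eps)+N\sup_{x>K}xe^{-\eps x}.
\]
Letting $K\to\infty$ and then $\eps\to0$ proves uniform integrability. For one such $\eps$ we also have $\IE(X_i^{-\eps}\wedge K)\leq N+Kp_i(t)$ at time $t$. Since $p_i(t)\to0$, the bound on limit points follows.
\end{proof}

To avoid all moment assumptions in Theorem \ref{thmchar}, we must still rule out fixed points with very heavy tails at zero.

\begin{lemma}\label{lemfixed}
If $T\mu=\mu$, then $m(\mu)$ and all $\ell_i(\mu)$ are finite.
\end{lemma}

\begin{proof}
Lemma \ref{lemupper} gives $\IE S<\infty$. Let $0<s\leq1/4$ and $K=1/s$. Constants below may depend on $\mu$ but not on $s$. Put $\alpha_i(s)=\IE(1-D_i^s)$, and let $\IP_{i,s}$ be the probability with density $(1-D_i^s)/\alpha_i(s)$. The fixed point equation gives $\IE D_i^sS^s=\IE D_i^s\,\IE S^s$, or equivalently
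\begin{equation}\label{tilt}
\IE_{i,s}\frac{1-S^s}{s}=\IE\,\frac{1-S^s}{s}.
\end{equation}
Let $\xi_i=\log(1+1/X_i)$ and $B=\min_j\xi_j$. We use the elementary inequalities
\begin{gather*}
\max\{\xi_i-B,\ (R_i\wedge1)\xi_i\}\leq-\log D_i\leq\xi_i+\log^+R_i,\\
\log^-S\leq B\leq\log^-S+\log(n+1),
\end{gather*}
and the fact that $1-e^{-y}$ is comparable to $y\wedge1$ for $y\geq0$. They show that $\alpha_i(s)$ is comparable to $s\,\IE(\xi_i\wedge K)$. Since $\sqrt S\leq\sqrt{X_i}+\sqrt{R_i}$ and $\xi_i\sqrt{X_i}\leq1$, they also give $\IE_{i,s}\sqrt S\leq C$. The negative part of $(1-S^s)/s$ is at most $4S^{1/4}$, so it is bounded in $L^2(\IP_{i,s})$. Writing $b(K)=\IE(B\wedge K)$, we deduce from \eqref{tilt} that $\IE_{i,s}(B\wedge K)\leq Cb(K)$, and hence
\begin{equation}\label{star}
\IE\bigl[((\xi_i-B)\wedge K)(B\wedge K)\bigr]\leq C\,\IE(\xi_i\wedge K)\,b(K),\qquad K\geq4.
\end{equation}

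We claim that $\IE B<\infty$. Suppose not, and fix $K_0\geq4$. Because the probabilities of dyadic intervals are summable, there are arbitrarily large $L$ with $\IP(L<B\leq2L)\leq\IP(L/2<B\leq L)$. For such an $L$, large enough, we can find $K\geq K_0$ with
\[
\IE[B\wedge K;\,B\leq L]=\IE[B\wedge K;\,B>2L],
\]
since the right side is the smaller one at $K_0$ and the larger one as $K\to\infty$. The range $L<B\leq2L$ contributes at most four times the left side to $b(K)$, so both sides are at least $b(K)/6$. In particular,
\[
\int_L^{L+K}\IP(B>x)\,dx=\IE[(B-L)_+\wedge K]\geq\frac1{12}\int_0^K\IP(B>x)\,dx.
\]
By independence $\IP(\xi_i>x)/\IP(B>x)$ is non-decreasing in $x$, so the same inequality holds for each $\xi_i$:
\[
\IE[(\xi_i-L)_+\wedge K]\geq\tfrac1{12}\,\IE(\xi_i\wedge K).
\]
Let $B_i=\min_{j\neq i}\xi_j$, which is independent of $\xi_i$. Restricting the left side of \eqref{star} to the event $\{B_i\leq L<\xi_i\}$, we obtain
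\[
\IE[B_i\wedge K;\,B_i\leq L]\leq12\,C\,b(K).
\]
As $n\geq2$, there is always some $i$ with $B=B_i\leq\xi_i$. Thus for any $x_0>0$,
\[
\frac{b(K)}6\leq\IE[B\wedge K;\,B\leq L]\leq x_0+12\,C\,b(K)\sum_i\IP(\xi_i>x_0).
\]
This is false if we take first $x_0$ and then $K_0$ large. So $\IE B<\infty$, and $\log S$ is integrable.

Now suppose that $\IE\xi_i=\infty$ for some $i$. Put $\alpha(s,y)=\IE[1-(1+y/X_i)^{-s}]$, so that $\alpha_i(s)=\IE\,\alpha(s,R_i)$. Then $\alpha(s,1)/s\to\infty$ as $s\to0$, while
\[
-s\log^-y\leq\alpha(s,y)-\alpha(s,1)\leq s\log^+y.
\]
By dominated convergence $\alpha(s,R_i)/\alpha(s,1)\to1$ in $L^1$. Hence the distribution of $R_i$ under $\IP_{i,s}$ tends to its distribution under $\IP$. Also, for each $x>0$,
\[
\IP_{i,s}(X_i>x)\leq s\,\IE\log(1+R_i/x)/\alpha_i(s)\to0.
\]
So $S$ under $\IP_{i,s}$ converges in distribution to $R_i$ under $\IP$. The $L^2$ bound on negative parts allows us to apply Fatou's lemma in \eqref{tilt}, which yields $-\IE\log R_i\leq-\IE\log S$. This is impossible, since $R_i<S$ and $\log S$ is integrable.
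\end{proof}

\section{Entropy}\label{secent}

For a random vector with density $p$ and finite mean, let $h=-\int p\log p\in[-\infty,\infty)$ denote its entropy. Recall that the entropy of a vector is at most the sum of the entropies of its blocks, and that when it is finite, equality holds only for independent blocks. We measure entropy on the logarithmic scale and put
\[
H(\mu)=\sum_{i=1}^nh(\log X_i).
\]

\begin{lemma}\label{lemH}
Let $\mu\in\cC_M$, and suppose that the $\log X_i$ have bounded densities under both $\mu$ and $T\mu$. Then $H(T\mu)\geq H(\mu)$, with equality only if $\mu$ is gamma.
\end{lemma}

\begin{proof}
Let $U=(\log(X_i/X_n))_{i<n}$. Since $\log S=\log X_n+\log(1+\sum_ie^{U_i})$, the map taking $(\log X_i)_{i\leq n}$ to $(U,\log S)$ is a volume preserving bijection of $\IR^n$. The same map takes $(\log X_i^*)_{i\leq n}$ to $(U,\log S')$. Therefore
\begin{align*}
H(\mu)=h(U,\log S)&\leq h(U)+h(\log S)\\
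&=h(U,\log S')=h(\log X_1^*,\ldots,\log X_n^*)\leq H(T\mu),
\end{align*}
and both ends are finite. In case of equality, $U$ is independent of $S$, and hence so is each $D_i$. Proposition \ref{proplukacs}, applied to $X_i$ and $R_i$, shows that each $X_i$ is gamma with the same scale as $S$.
\end{proof}

Lemma \ref{lemH} does not apply directly to a general orbit; for instance, a discrete $\mu$ stays discrete forever. The next result shows that limit points are better behaved.

\begin{lemma}\label{lemdens}
Let $\Omega\subset\cC_M$ be a non-empty compact set with $T\Omega=\Omega$ and no degenerate member. Suppose that the $\IE X_i^{-\eps}$ are bounded on $\Omega$ for some $\eps\in(0,1]$. Then the $\log X_i$ have densities that are uniformly bounded on $\Omega$, and $H$ is continuous on $\Omega$.
\end{lemma}

\begin{proof}
Note that $\IE D_i^{-\eps}\leq1+\IE R_i^\eps\,\IE X_i^{-\eps}\leq C$ on $\Omega$. Let $\phi^\mu$ and $\phi_i^\mu$ be the characteristic functions of $S$ and $X_i$. Every $\mu\in\Omega$ is $T\nu$ for some $\nu\in\Omega$, and then
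\begin{equation}\label{cf}
\phi^\mu=\prod_i\phi_i^\mu,\qquad\phi_i^\mu(\tau)=\IE\,\phi^\nu(D_i\tau),
\end{equation}
where $D_i$ is taken under $\nu$. Let $\Psi(\tau)=\sup_{\mu\in\Omega}|\phi^\mu(\tau)|$, which is a Lipschitz function.

We first show that $\Psi(\tau)\to0$ as $\tau\to\infty$. By compactness and non-degeneracy there is $K$ such that $\IP(1/K<|S-S'|<K)>1/K$ on $\Omega$. Since $|\phi^\mu(\tau)|^2=\IE\cos\tau(S-S')$, we get $\Psi<1$ on $(0,\tau_0]$, where $\tau_0=1/K$. Choose $\tau_1\in(0,\tau_0)$ so that $\IP(D_i<\tau_1/\tau_0)\leq1/3$ on $\Omega$ for all $i$. For $y\geq\tau_0$ let $\bar\Psi(y)$ be the maximum of $\Psi$ on $[\tau_1,y]$. By \eqref{cf},
\[
\bar\Psi(y)\leq\max\Bigl\{\bar\Psi(\tau_0),\ \Bigl(\frac{1+2\bar\Psi(y)}3\Bigr)^2\Bigr\}.
\]
So $\bar\Psi$ takes no value strictly between $\max\{\bar\Psi(\tau_0),1/4\}$ and $1$. Being continuous, it stays bounded away from $1$. Thus $l=\limsup_{\tau\to\infty}\Psi(\tau)<1$. But \eqref{cf} and tightness give $l\leq l^2$, so $l=0$. By \eqref{cf} again, $\phi_i^\mu(\tau)\to0$ uniformly on $\Omega$.

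Next let $Q(y)$ be the supremum of $\tau^{1+\eps}|(\phi^\mu)'(\tau)|$ over $0<\tau\leq y$ and $\mu\in\Omega$, which is finite. Differentiating \eqref{cf}, we find for $\tau\leq y$ that
\[
\tau^{1+\eps}|(\phi_i^\mu)'(\tau)|\leq CQ(y),\qquad
\tau^{1+\eps}|(\phi^\mu)'(\tau)|\leq nCQ(y)\max_j|\phi_j^\mu(\tau)|.
\]
The last bound is at most $Q(y)/2$ once $\tau$ exceeds some $\tau_2$ that does not depend on $y$ or $\mu$. Hence $Q(y)\leq Q(\tau_2)$ for all $y$, and
\[
|(\phi_i^\mu)'(\tau)|\leq C(1+|\tau|)^{-1-\eps}.
\]
By Fourier inversion the measures $x\,\mu_i(dx)$, $\mu\in\Omega$, have uniformly bounded and equicontinuous densities $k_i^\mu$. The density of $\log X_i$ is $p(y)=k_i^\mu(e^y)$, so weak convergence in $\Omega$ implies locally uniform convergence of these densities. Finally,
\[
-Cp(y)\leq-p(y)\log p(y)\leq\sqrt{|y|}\,p(y)+e^{-\sqrt{|y|}}
\]
and $\int|y|p(y)\,dy\leq3M$. The tails of the entropy integrals are therefore uniformly small, and $H$ is continuous.
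\end{proof}

\begin{proof}[Proof of Theorem \ref{thmconv}]
If $\gamma$ is gamma, then the logarithm of the density of $(\log X_i)_{i\leq n}$ is $\sum_ia_iy_i-\sum_ie^{y_i}/\theta$ plus a constant. So if $\nu$ has finite entropy and the same conserved quantities as $\gamma$, then $H(\gamma)-H(\nu)$ is the relative entropy of $\prod_i\nu_i$ with respect to $\prod_i\gamma_i$. Thus
\begin{equation}\label{gibbs}
H(\nu)\leq H(\gamma),\quad\text{with equality only if }\nu=\gamma.
\end{equation}
In particular, at most one gamma $n$-tuple has given values of $m$ and the $\ell_i$.

The orbit of $\mu$ lies in some $\cC_M$. Its set $\Omega$ of limit points is non-empty and compact, and $T\Omega=\Omega$. By the uniform integrability in Lemmas \ref{lemupper} and \ref{lemlower}, every member of $\Omega$ has the same conserved quantities as $\mu$, and so is non-degenerate. Lemma \ref{lemlower} also provides the negative moments needed in Lemma \ref{lemdens}.

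It follows that $H$ attains its minimum on $\Omega$, at a point which we may write as $T\gamma$ with $\gamma\in\Omega$. Then $H(T\gamma)\leq H(\gamma)$, so by Lemma \ref{lemH} equality holds and $\gamma$ is gamma. Now $\gamma$ minimizes $H$ on $\Omega$, while by \eqref{gibbs} it is the unique maximizer. Hence $\Omega=\{\gamma\}$. The equations in the theorem say that $\gamma$ and $\mu$ have the same conserved quantities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmchar}]
That Item 1 implies Item 2 is the usual beta-gamma algebra, and Item 2 implies Item 3 because $X_i=D_iS$. If Item 3 holds, then Lemma \ref{lemfixed} shows that Theorem \ref{thmconv} applies, and $\mu=T^t\mu\to\gamma_\mu$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corgauss}]
An i.i.d.\ centered Gaussian vector has independent length and direction, which gives one implication. For the other, Theorem \ref{thmchar} shows that the $X_i=W_i^2$ are gamma with a common scale, and the behavior of the densities at zero forces $a_i=1/2$.

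It remains to identify $\sigma(x)=\IE[\operatorname{sgn}W_i\mid X_i=x]$. Testing the assumed identity with the function $\operatorname{sgn}(w)\sigma(w^2)$ gives
\[
\IE\,\sigma(D_iS)^2=\IE\,\sigma(D_iS)\sigma(D_iS').
\]
As $D_iS\ed D_iS'$, this means that $\sigma(D_iS)=\sigma(D_iS')$ almost surely. The pair $(D_iS,D_iS')$ has a positive density on $(0,\infty)^2$, so $\sigma$ is almost everywhere constant. The constant is zero because the density of $W_i$ is continuous and positive at zero.
\end{proof}

\section{Linearization}\label{seclin}

To get a rate we compare $T$ with its linearization at a gamma $n$-tuple. We first place the distributions satisfying \eqref{class} in a compact invariant set. They all lie in some $\cC_{M'}$. Take $N$ and $\eps_1$ from Lemma \ref{lemlower} for $M'$, and choose $0<b\leq\min\{\beta,\eps_1\}$ with $M^{b/\beta}\leq e$. Let $\cE$ be the set of $\mu\in\cC_{M'}$ such that
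\[
\max_i\IE X_i^{-b}\leq N,\qquad\IE S^{1+b}\leq N',\qquad m(\mu)-\sum_ie^{\ell_i(\mu)}\geq1/M.
\]
For large $N'$ this set contains every $\mu$ satisfying \eqref{class}. It is compact, and the conserved quantities are continuous on it. By \eqref{smooth} and the inequality $(x+y)^b\leq x^b+y^b$,
\[
\IE S_{1}^{1+b}\leq\Bigl(\sum_i\IE D_i^{1+b}\Bigr)\IE S_0^{1+b}+m(\mu)^{1+b},
\]
and the factor in parentheses is bounded away from one on $\cC_{M'}$. Together with Lemma \ref{lemlower}, this gives $T\cE\subset\cE$ for large $N'$.

By Theorem \ref{thmconv}, $\gamma_\mu$ is the only fixed point in $\cE$ with the same conserved quantities as $\mu\in\cE$. So the map $\mu\mapsto\gamma_\mu$ has a closed graph, and is continuous on $\cE$.

Fix $0<\eps\leq b/2$. For a number $\eta\in(0,1]$ to be chosen, put
\[
w(x)=x+\eta(x^{1+\eps}+x^{-\eps}).
\]
Let $\cB$ be the Banach space of $n$-tuples $f=(f_1,\ldots,f_n)$ of $C^1$ functions on $(0,\infty)$, each taken modulo constants, such that $xf_i'(x)/w(x)\to0$ at $0$ and at $\infty$. The norm is
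\[
\|f\|=\max_i\sup_x|xf_i'(x)|/w(x).
\]
For $\mu,\nu\in\cE$ write
\[
\langle f,\mu-\nu\rangle=\sum_i\int f_i\,d(\mu_i-\nu_i),\qquad d(\mu,\nu)=\sup_{\|f\|\leq1}\langle f,\mu-\nu\rangle.
\]
Integration by parts shows that $d$ is given by the formula for $d_\eps$ with the weight $w(x)/x$. So the two metrics are equivalent up to constants, and since $\eps<b$ they metrize weak convergence on $\cE$. The conserved quantities correspond to the subspace $\cI\subset\cB$ of tuples $f_i(x)=c_0x+c_i\log x$, and
\begin{equation}\label{orth}
\langle f,\mu-\gamma_\mu\rangle=0\qquad\text{for }f\in\cI.
\end{equation}

\begin{lemma}\label{lemop}
For small enough $\eta$ there are uniformly bounded operators $L_{\mu,\nu}$ on $\cB$, strongly continuous in $(\mu,\nu)\in\cE^2$, such that
\begin{equation}\label{lind}
\langle f,T\mu-T\nu\rangle=\langle L_{\mu,\nu}f,\mu-\nu\rangle.
\end{equation}
Moreover, for each gamma $\gamma\in\cE$ there are $\rho<1$ and a compact set $\cQ\subset\cB$ with the following property. If $\mu,\nu\in\cE$ are close enough to $\gamma$ and $\nu$ is gamma, then $L_{\mu,\nu}=A+K$, where $\|A\|\leq\rho$ and $K$ maps the unit ball into $\cQ$.
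\end{lemma}

\begin{proof}
We use Lindeberg's replacement method on
\[
Z_i=\frac{x_i(x_1'+\cdots+x_n')}{x_1+\cdots+x_n}.
\]
In $\IE f_i(Z_i)$, change the distributions of the $2n$ independent arguments from $\mu$ to $\nu$ one at a time: first $x_i'$, then the other primed arguments, and then the unprimed ones. The step that changes $x_j$ or $x_j'$ contributes $\int g\,d(\mu_j-\nu_j)$, where $g(x)$ is the expectation of $f_i(Z_i)$ with that argument set equal to $x$. Define $(L_{\mu,\nu}f)_j$ as the sum of these $2n$ functions $g$, two for each $i$. Then \eqref{lind} holds. We call the function from the first step for a given $i$ \emph{leading}. Each component of $L_{\mu,\nu}f$ contains exactly one leading term.

In every case
\begin{equation}\label{deriv}
xg'(x)=\IE[Z_if_i'(Z_i)\,\lambda],\qquad\lambda=\frac{\partial\log Z_i}{\partial\log x}.
\end{equation}
Here $|\lambda|\leq1$, and $\lambda=x/(x+R_j')$ when the argument is $x_j'$. If $\|f\|\leq1$, then $|xg'(x)|\leq\IE[w(Z_i)|\lambda|]$. By subadditivity of $y\mapsto y^\eps$ and the moment bounds on $\cE$, this is at most
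\begin{align}
&x\,\IE D_i+\eta x^{1+\eps}\,\IE D_i^{1+\eps}+C\eta(1+x)&&\text{for the argument }x_j',\label{b1}\\
&\eta x^{-\eps}\,\IE(S')^{-\eps}\,\IE R_i^{\eps}+C&&\text{for the argument }x_i,\label{b2}\\
&C(1+x^\eps)&&\text{for the argument }x_j,\ j\neq i.\label{b3}
\end{align}
The constant does not depend on $\eta$. In these bounds $D_i$ is taken under $\mu$, $S'$ under $\nu$, and each summand of $R_i$ under one of the two.

So the operators are uniformly bounded in the norm $\|\cdot\|$. If the $f_i'$ have compact support, then \eqref{deriv} is bounded and jointly continuous in $(x,\mu,\nu)$. Such $f$ are dense in $\cB$, and $w\to\infty$ at both ends of $(0,\infty)$. It follows that $L_{\mu,\nu}$ maps $\cB$ into $\cB$ and is strongly continuous.

Now $C(1+x)\leq x^{-\eps}/2+C'x$ for some $C'$, and $\IE D_i$ is bounded away from one on $\cE$. We can therefore fix $\eta$ so that \eqref{b1} is at most $\rho_0w(x)$ for all $x$, with $\rho_0<1$. This bounds the leading terms.

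Consider next the sum of all the bounds \eqref{b1}--\eqref{b3} for component $j$, divided by $w(x)$. Uniformly in $\mu$ and $\nu$, it tends to $\sum_i\IE D_i^{1+\eps}<1$ as $x\to\infty$, and to $\IE(S')^{-\eps}\,\IE R_j^\eps$ as $x\to0$. When $\mu=\nu=\gamma$, with $a=\sum_ia_i$, the latter limit is
\[
\frac{\Gamma(a-\eps)\,\Gamma(a-a_j+\eps)}{\Gamma(a)\,\Gamma(a-a_j)}.
\]
This is less than one by strict log-convexity of $\Gamma$, since $a_j>b>\eps$. Hence there are $\rho\in[\rho_0,1)$ and a compact interval of $(0,\infty)$ outside which the sum of the bounds is at most $\rho w(x)$, for all $\mu,\nu$ near $\gamma$.

Let $\chi:(0,\infty)\to[0,1]$ be continuous, compactly supported and equal to one on that interval. Define $Kf$ by keeping only the terms that are not leading and multiplying their derivatives by $\chi$. Then $A=L_{\mu,\nu}-K$ has norm at most $\rho$.

By the Arzel\`a--Ascoli theorem, it remains to show that for terms that are not leading, the functions \eqref{deriv} are equicontinuous on the support of $\chi$. Write them as $\IE[u(Z_i)w(Z_i)\lambda]$ with $|u|\leq1$. For $x$ in this support, $\IE(Z_i^{1+b}+Z_i^{-b})$ is bounded, so $w(Z_i)$ is uniformly integrable. At a uniformly small cost we may thus insert a continuous cutoff that confines all the random arguments to a compact subset of $(0,\infty)$.

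In these terms $x_i'$ has the gamma distribution $\nu_i$, with parameters near those of $\gamma_i$. Given the other arguments, $Z_i$ is an affine function of $x_i'$ with slope bounded away from zero. Changing variables from $x_i'$ to $z=Z_i$ turns the conditional expectation into $\int u(z)k(z,x)\,dz$. The kernel $k$ does not involve $u$ and vanishes for $z$ outside a fixed compact set. Its modulus of continuity in $x$ is uniform in $z$, in $\nu$ and in the other arguments. This proves equicontinuity.
\end{proof}

The linearization itself is a product of two orthogonal projections, corresponding to the two inequalities in the proof of Lemma \ref{lemH}.

\begin{lemma}\label{lemgap}
If $\gamma\in\cE$ is gamma, then $L_{\gamma,\gamma}^t$ converges in norm as $t\to\infty$ to an operator with range in $\cI$.
\end{lemma}

\begin{proof}
Write $L=L_{\gamma,\gamma}$, and allow complex valued functions. By Lemma \ref{lemop}, $L$ is a compact perturbation of an operator of norm less than one. So outside some disc of radius less than one, its spectrum consists of finitely many eigenvalues of finite algebraic multiplicity.

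On centered square integrable functions of $(X_1,\ldots,X_n)$ under $\gamma$, define
\[
\Pi F=\sum_j\IE[F\mid X_j],\qquad\widetilde\Pi F=\IE[F\mid D_1,\ldots,D_n]+\IE[F\mid S].
\]
Both are orthogonal projections, the first because the $X_j$ are independent and the second because the proportions are independent of $S$. Since $2\eps\leq b$, the formula $Jf=\sum_i(f_i(X_i)-\IE f_i(X_i))$ defines an injection of $\cB$ into this space. The definition of $L$ says that $JL=\Pi\widetilde\Pi J$.

If $Lf=zf$ with $|z|\geq1$ and $f\neq0$, then $F=Jf$ satisfies $\|\Pi\widetilde\Pi F\|_2\geq\|F\|_2$. Hence $\widetilde\Pi F=F$, and since also $\Pi F=F$, we get $z=1$. This eigenvalue has no non-trivial Jordan block, because $\Pi\widetilde\Pi$ is a contraction. So $L^t$ converges in norm to a projection onto the fixed vectors of $L$.

For a fixed vector $f$, the equation $\widetilde\Pi F=F$ expresses $\sum_if_i(x_i)$ almost everywhere as a function of the proportions plus a function of the total. By continuity, $\sum_if_i(sy_i)-\sum_if_i(y_i)$ depends only on $s$ when $\sum_iy_i=1$. Differentiating in $s$, we see that $\sum_ix_if_i'(x_i)$ is a function of $\sum_ix_i$. This is Pexider's equation, whose continuous solutions are $xf_i'(x)=c_0x+c_i$. Thus $f\in\cI$.
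\end{proof}

\section{Proof of Theorem \ref{thmrate} and discussion}\label{secf}

\begin{proof}[Proof of Theorem \ref{thmrate}]
We claim that every point of $\cE$ has a neighborhood in $\cE$ on which, for some $k\geq1$,
\begin{equation}\label{half}
d(T^k\mu,\gamma_\mu)\leq\tfrac12\,d(\mu,\gamma_\mu).
\end{equation}
At a point that is not gamma, this follows from Theorem \ref{thmconv} and continuity.

Consider then a gamma point $\gamma$, with $\rho$ and $\cQ$ as in Lemma \ref{lemop}. For fixed $k$ and $\mu$ close enough to $\gamma$, that lemma gives $L_t:=L_{T^t\mu,\gamma_\mu}=A_t+K_t$ for all $t<k$. By \eqref{lind},
\[
\langle f,T^k\mu-\gamma_\mu\rangle=\langle L_0\cdots L_{k-1}f,\mu-\gamma_\mu\rangle,
\]
and we may expand
\[
L_0\cdots L_{k-1}=A_0\cdots A_{k-1}+\sum_{t=0}^{k-1}L_0\cdots L_{t-1}K_tA_{t+1}\cdots A_{k-1}.
\]
In view of \eqref{orth}, it follows that $d(T^k\mu,\gamma_\mu)$ is at most $d(\mu,\gamma_\mu)$ times
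\[
\rho^k+\sum_{t=0}^{k-1}\rho^{k-1-t}\sup_{g\in\cQ}\operatorname{dist}(L_0\cdots L_{t-1}g,\cI).
\]
As $\mu\to\gamma$, the uniformly bounded operators $L_0\cdots L_{t-1}$ converge strongly to $L_{\gamma,\gamma}^t$, and hence uniformly on the compact set $\cQ$. So the supremum tends to $\sup_{g\in\cQ}\operatorname{dist}(L_{\gamma,\gamma}^tg,\cI)$, which goes to zero as $t\to\infty$ by Lemma \ref{lemgap}. Choosing first $k$ large and then $\mu$ close to $\gamma$ gives \eqref{half}.

By compactness there is $k_0$ such that every $\mu\in\cE$ satisfies \eqref{half} for some $1\leq k\leq k_0$. By \eqref{lind}, $T$ is Lipschitz on $(\cE,d)$, say with constant $\Lambda\geq1$. Since $\gamma_\mu$ is constant along orbits, repeated use of \eqref{half} gives
\[
d(T^t\mu,\gamma_\mu)\leq\Lambda^{k_0}2^{-\lfloor t/k_0\rfloor}d(\mu,\gamma_\mu).
\]
The triangle inequality and \eqref{half} also give
\[
d(\mu,\gamma_\mu)\leq2\,d(\mu,T^k\mu)\leq2k_0\Lambda^{k_0}d(\mu,T\mu),
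\]
while $d(\mu,T\mu)\leq(1+\Lambda)\,d(\mu,\gamma_\mu)$ because $T\gamma_\mu=\gamma_\mu$. The theorem follows from the equivalence of $d$ and $d_\eps$.
\end{proof}

The best known weakenings of Lukacs' hypothesis replace independence by conditions on regressions; see \cite{lalu60} and \cite{bowe02}. Another line of work keeps independence but replaces the proportions by a single scale invariant statistic \cite{list22}. The hypothesis in Item 3 of Theorem \ref{thmchar} is of a different kind. In the terminology surveyed in \cite{ham13}, it says that $\log D_i$ and $\log S$ are sub-independent, a property which for general pairs does not imply independence.

Equations such as \eqref{pr} with a prescribed multiplier have a large literature, including \cite{dl83}, \cite{kost88} and \cite{hls20}. Uniqueness for a given multiplier does not decide \eqref{four}, where the multiplier is part of the unknown. A different characterization of the whole gamma family, by equality of the size-bias and zero-bias transforms, is given in \cite{lixi21}.

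Several of our tools are borrowed. The use of entropy to prove limit theorems goes back to Linnik \cite{lin59} and was developed by Barron \cite{bar86} and by Carlen and Soffer \cite{caso91}. The proof of Lemma \ref{lemdens} adapts to invariant sets the Fourier argument of Liu \cite{liu01} for fixed points of the smoothing transformation. The passage from strong convergence to \eqref{half} uses the idea of collective compactness \cite{ans71}.

The entropy inequalities in Lemma \ref{lemH} use only that a volume preserving map carries one system of coordinates to another. This suggests looking for analogs of our theorems for other maps that preserve independence, such as those studied in \cite{gyo26}, and for the Wishart distribution. Our tail and density estimates are specific to sums of positive variables, and we have not carried this out. It would also be interesting to prove \eqref{stab} with explicit constants by Stein's method.

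\end{document}
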